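\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\df}{def}

\title{A Weyl Law for Kernel Koopman Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel Koopman methods turn snapshots at $N$ sites into an $N\times N$ matrix and forecast with its leading eigenvalues. We determine how many of these eigenvalues are not negligible. Take a Mat\'ern kernel of integer Sobolev order, any Lipschitz map of a torus of dimension $d\ge2$, and slightly noisy snapshots. The proportion of non-negligible eigenvalues tends to the largest mass of an invariant measure lying below the sampling measure. Beyond that proportion, the eigenvalues are exponentially small in $N^{1/d}$, with or without noise. For hyperbolic diffeomorphisms of the two-torus whose chain recurrent set has dimension $D$, the count has order $N^{D/2}$ if an ergodic measure of dimension $D$ exists, and is smaller by a power of $N$ otherwise. The upper bounds also hold for Ulam's method, and show that the fractal Weyl law proposed for it is false in general.
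\end{abstract}

\begin{center}
\textbf{Keywords:} Koopman operator, kernel EDMD, Weyl law, optimal transport, invariant measures
\end{center}

\subsection*{AMS Subject Classification (2020)}
Primary: 47B33, 37M10, 46E22\\
Secondary: 37C45, 37D20, 15A42, 60B20

\section{Introduction}

A Koopman model forecasts a nonlinear system by a sum of modes, each multiplied at every step by an eigenvalue. In kernel extended dynamic mode decomposition (kernel EDMD) \cite{WRK}, data at $N$ sites produce $N$ eigenvalues, and a reduced model keeps the large ones. The first question about such a model is how many large eigenvalues there are, and which property of the dynamics fixes their number.

Withanachchi \cite{W} studies this method for operator-valued Sobolev kernels and reports rapid eigenvalue decay. The spectral analysis there assumes that the Koopman operator is compact and self-adjoint. Both assumptions are very restrictive \cite{CMPSW}: for a smooth diffeomorphism the operator is invertible on Sobolev spaces, so it is never compact. Other work gives eigenvalue rates under compactness \cite{KLNP}, one-step error bounds \cite{KPSSW}, and convergent algorithms based on residuals \cite{BCC}. To our knowledge, no previous theorem counts the eigenvalues of the kernel EDMD matrix of a general deterministic system.

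The closest prediction concerns Ulam's method. From computations on planar maps, Ermann and Shepelyansky \cite{ES} proposed a \emph{fractal Weyl law}: about $N^{D/2}$ eigenvalues stay away from zero, where $D$ is the dimension of the attractor or repeller. This is the number of cells that meet that set. A related combinatorial quantity is the proportion of periodic points of a map rounded to a grid \cite{Gui}.

We show that the count is decided by how widely an \emph{invariant measure} can spread over the sites. If the sites represent a probability measure $\rho$, the proportion of non-negligible eigenvalues for the map $\Phi$ is
\begin{equation}\label{eq:theta}
\theta^*=\max\{\mu(\TT^d):\ \Phi_*\mu=\mu,\ 0\le\mu\le\rho\}.
\end{equation}
This requires no compactness, ergodicity or differentiability. The paper establishes:
\begin{itemize}
\item \textbf{A decay bound for every eigenvalue:} an optimal transport problem controls the $k$th eigenvalue, for exact and noisy data alike (Theorem~\ref{thm:decay}).
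\item \textbf{A matching lower bound:} for noisy data, invariant measures force eigenvalues to exist (Theorem~\ref{thm:lower}). This yields the Weyl law \eqref{eq:theta} (Theorem~\ref{thm:weyl}).
\item \textbf{Rates for hyperbolic dynamics:} the decay is bounded in terms of the dimension of the recurrent set, uniformly in $N$ for Morse--Smale maps (Theorem~\ref{thm:hyp}).
\item \textbf{A criterion for the fractal Weyl law:} for hyperbolic diffeomorphisms of $\TT^2$, it holds exactly when there is an ergodic measure of full dimension (Theorem~\ref{thm:fractal}).
\end{itemize}

Section~\ref{sec:pre} sets up the estimator and the kernel estimates. Section~\ref{sec:main} proves the Weyl law, and Section~\ref{sec:hyp} refines it for hyperbolic systems. Section~\ref{sec:app} gives examples, including one where the lower bound fails without noise. Section~\ref{sec:con} lists what remains open.

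\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Data}

Let $\Phi$ be a Lipschitz self-map of $\TT^d=\R^d/\mathbb Z^d$, such as the period map of a time-periodic vector field. Distance on the torus is written $|x-y|$. The Wasserstein distance is $W_1(\nu,\nu')=\max_{\Lip V\le1}\int V\,d(\nu-\nu')$. We write $\log^\pm t=\max(\pm\log t,0)$.

\begin{definition}[Sites]
Fix $\gamma\ge1$ and put $h=N^{-1/d}$. The sites $X=\{x_1,\dots,x_N\}$ are always assumed \emph{quasi-uniform}: $|x_i-x_j|\ge h/\gamma$ for $i\ne j$, and $\TT^d$ has a Borel partition into cells $Q_i\subset B(x_i,\gamma h)$. They \emph{represent} a fixed probability measure $\rho$ if also $\rho(Q_i)=1/N$ for all $i$.
\end{definition}

For example, one point from the middle half of each cell of a cubic grid represents Lebesgue measure.

\begin{definition}[Snapshots]
Fix $R\ge(1+\Lip\Phi)\gamma+1$. The data are
\[
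y_{il}=\Phi(x_i)+h\xi_{il},\qquad |\xi_{il}|\le R,\qquad 1\le i\le N,\quad 1\le l\le m .
\]
A statement \emph{for all data} allows any such errors, including $\xi_{il}=0$. Lower bounds use one of two noise models.
\begin{itemize}
\item[(N1)] \emph{Repeated snapshots.} The $\xi_{il}$ are i.i.d.\ with a fixed density bounded above and below by positive constants on $B(0,R)$. The number $m$ is fixed and is at least the constant $m_0$ of Lemma~\ref{lem:log}.
\item[(N2)] \emph{Single snapshots.} Here $m=1$, and the $\xi_{i1}$ are i.i.d.\ uniform on $[-\sigma_N,\sigma_N]^d$, where $N^{-a}\le\sigma_N\le R/\sqrt d$ for some fixed $a>0$.
\end{itemize}
\end{definition}

In both models the errors $h\xi_{il}$ tend to zero. In (N2) they may be smaller than any prescribed power of $N$.

Throughout, $N$ is large. Positive constants $c,C$ may depend on $\Phi$, $\gamma$, $R$, the kernel and the noise model. They do not depend on $N$, the sites or the data.

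\subsection{Kernel Koopman Operators}

Fix an integer $s>d/2$. The periodic Mat\'ern kernel $\kappa$ is the Green function of $(1-\Delta)^s$ on $\TT^d$, and its RKHS is $H^s(\TT^d)$.

\begin{definition}[Kernel Koopman Operator]
Set
\[
\mathcal K_N=G^{-1}G',\qquad G_{ij}=\kappa(x_i-x_j),\qquad G'_{ij}=\frac1m\sum_{l=1}^m\kappa(y_{il}-x_j).
\]
List its eigenvalues with algebraic multiplicity so that $|\lambda_1|\ge\dots\ge|\lambda_N|$, and let
\[
n_N(r)=\#\{k:|\lambda_k|>r\}.
\]
\end{definition}

The nonzero eigenvalues are those of the pseudoinverse estimator of \cite{W} formed from all $mN$ pairs $(x_i,y_{il})$. For the separable operator-valued kernel $\kappa\,\mathrm{Id}$, each eigenvalue is repeated once per output component, so it suffices to treat $\kappa$.

Let $\chi_j$ be the combination of the functions $\kappa(\cdot-x_i)$ with $\chi_j(x_i)=\delta_{ij}$. Then $\mathcal K_N$ is similar to
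\[
A=G'G^{-1},\qquad A_{ij}=\frac1m\sum_l\chi_j(y_{il}).
\]

\subsection{Local Properties of Sobolev Kernels}

To work in \emph{mesh units} means to divide all lengths by $h$ and to replace the kernel by $\kappa_h(x)=h^{d-2s}\kappa(hx)$. This does not change $A$. The new kernel is the Green function of $L=(h^2-\Delta)^s$ on $\R^d/h^{-1}\mathbb Z^d$, with RKHS inner product
\[
\langle u,v\rangle_h=\sum_{|\alpha|\le s}c_\alpha h^{2(s-|\alpha|)}\int D^\alpha u\,D^\alpha v,\qquad c_\alpha>0 .
\]
Let $\mathcal F$ be the complex span of $1$ and the $\kappa_h(\cdot-x_j)$. Its elements are continuous and solve $\Delta Lf=0$ off $X$.

We use two classical facts, both uniform in $h\le1$.
\begin{itemize}
\item[(Z)] There is $\ell_0$ such that, if $u$ vanishes at all sites in an open ball $B$ of radius $\ell_0$, then $\sup_{\overline B}|u|\le C\|u\|_{H^s(B)}\le C|u|_{H^s(B)}$. The last term is the top-order seminorm \cite[Ch.~11]{Wen}.
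\item[(E)] There is $\Gamma\ge100$ such that a solution of $\Delta Lf=0$ in $B(x,\Gamma t)$, with $\Gamma t\le R$, extends holomorphically to the complex ball of radius $100t$ about $x$. The extension is bounded by $C\sup_{B(x,\Gamma t)}|f|$. This is interior analyticity for elliptic equations \cite{MN}, rescaled.
\end{itemize}

\begin{lemma}[Kernel Estimates]\label{lem:kernel}
The following hold in mesh units.
\begin{enumerate}
\item[(a)] There is $\eta>0$ with $|\chi_j(x)|\le Ce^{-2\eta|x-x_j|}$. In particular, the rows of $A$ have bounded $\ell^1$ norm and $|\lambda_1|\le C$.
\item[(b)] If $I\subset\{1,\dots,N\}$ has complement $J$, then $\det G\le C^{|I|}\det G_{JJ}$.
\item[(c)] Let $\mathcal A_j=\{x:\frac1{4\gamma}\le|x-x_j|\le\frac1{2\gamma}\}$. There is a function $\zeta_j$ supported in $\mathcal A_j$ with
\[
|\zeta_j|\le C,\qquad \int\zeta_j=0,\qquad \int\zeta_j\,\kappa_h(\cdot-x_i)=\delta_{ij}.
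\]
\item[(d)] There is $0<c_0<1/(4\gamma)$ with the following property. For $z\in X$ and real $v$ with $0<|v|\le2c_0$, the row $(\chi_j(z+e^{-u}v))_j$ extends holomorphically in $u$ to $\Sigma=\{|\operatorname{Im}u|<1+\operatorname{Re}u\}$, with $\ell^1$ norm at most $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Estimates of this kind are due to Hangelbroek, Narcowich and Ward \cite{HNW}; we include a proof. Let $b_j$ be a translate of a fixed bump function, with $b_j(x_i)=\delta_{ij}$, and put $u=\chi_j-b_j$. Let $\psi$ be a mollification of $|\cdot-x_j|$ at scale one, and put $U=e^{2\eta\psi}u$.

Since $U$ vanishes on $X$, summing (Z) over a cover of bounded overlap gives $\langle U,U\rangle_h\ge c\|U\|_{H^s}^2$. Also, $\chi_j$ is orthogonal to every function vanishing on $X$. By Leibniz's rule,
\[
(c-C\eta)\|U\|_{H^s}^2\le\langle e^{-2\eta\psi}U,e^{2\eta\psi}U\rangle_h=-\langle b_j,e^{2\eta\psi}U\rangle_h\le C\|U\|_{H^s}.
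\]
Take $\eta$ small and apply the Sobolev embedding.

(b) Adding a site $x$ to a set $S$ multiplies the Gram determinant by
\[
\sup\{|u(x)|^2:\ u|_S=0,\ \langle u,u\rangle_h\le1\}\le\kappa_h(0)\le N^C .
\]
Choose a point $o$. Starting from $J$, add the sites of $I$ in order of increasing distance from $o$. If $|x-o|\ge\ell_0$, then $x$ lies on the boundary of a ball of radius $\ell_0$ contained in $B(o,|x-o|)$. All sites in that ball are already present, so the factor is at most $C$ by (Z).

If possible, choose $o$ so that $B(o,\ell_0)$ contains no site of $I$; then we are done. Otherwise $|I|\ge cN$, and the boundedly many sites in $B(o,\ell_0)$ contribute at most $N^{C}\le 2^{|I|}$.

(c) Choose a smooth $\psi$ with uniformly bounded derivatives and integral zero, supported in $B(x_j,\frac1{2\gamma})$ and equal to $e^{h(x-x_j)_1}$ on $B(x_j,\frac1{4\gamma})$. Then $\zeta_j=L\psi$ has the stated properties.

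(d) The operator $L$ has a fundamental solution
\[
\mathsf E(v)=|v|^{2s-d}\big(P(h^2|v|^2)+Q(h^2|v|^2)\log|v|\big)
\]
with $P,Q$ entire and independent of $h$. Explicitly, $\mathsf E=\sum_{n\ge0}\binom{-s}{n}h^{2n}\mathsf E_{s+n}$, where $\mathsf E_n=|v|^{2n-d}(a_n+a_n'\log|v|)$ are fundamental solutions of $(-\Delta)^n$ with $-\Delta\mathsf E_{n+1}=\mathsf E_n$.

For $|v|<1/\gamma$, write $\chi_j(z+v)=\beta_j\mathsf E(v)+H_j(v)$ with $LH_j=0$. By (a) and (c), both $\beta_j$ and $H_j$ are $O(e^{-2\eta|z-x_j|})$. Apply (E) to $H_j$. The function $\mathsf E(e^{-u}v)$ continues to $\Sigma$ and is bounded there, because $2s>d$. Summing over $j$ proves the claim.
\end{proof}

\subsection{Propagation of Smallness}

For a function $F$ bounded by one, the \emph{deficiency} of a set $E$ is $\df(E)=-\log\sup_E|F|$. The next lemma is a standard Remez-type consequence of Cartan's estimate. We need its dependence on the dimension.

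\begin{lemma}[Cartan--Remez Inequality]\label{lem:cartan}
Fix a norm on $\CC^n$, and let $\mathcal B\subset\R^n$ be a closed real ball. Let $F$ be holomorphic and bounded by one on the concentric complex ball with $100$ times the radius. With an absolute constant $C$:
\begin{enumerate}
\item[(i)] if $E\subset\mathcal B$ has relative measure $p$, then $\df(E)\le C\log(2n/p)\df(\mathcal B)$;
\item[(ii)] if $E\subset\mathcal B$ is a real ball of relative radius $t$, then $\df(E)\le C\log(2/t)\df(\mathcal B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_0$ maximize $|F|$ on $\mathcal B$. In case (i), polar coordinates at $z_0$ give a chord from $z_0$ of which $E$ occupies a fraction at least $p/n$. In case (ii), the chord through the center of $E$ gives a fraction at least $t/2$. Parametrize the chord by $[0,1]$, starting at $z_0$. The restriction $\phi$ of $F$ is holomorphic and bounded by one on the disc of radius $49$. Cartan's estimate \cite[Ch.~I, Thm.~11]{Lev} gives $\sup|\phi|\ge|\phi(0)|^{C\log(2/\ell)}$ on every subset of $[0,1]$ of measure $\ell$.
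\end{proof}

Combining this with (E) gives the form used most often below. Suppose $f\in\mathcal F$, the ball $B(x,\Gamma t)$ avoids $X$, $\Gamma t\le R$, and $|f|\le S$ on that ball. If $E\subset B(x,t)$ has relative measure $p$, then
\begin{equation}\label{eq:remez}
\log\frac{S}{\sup_E|f|}\le C\log\frac2p\,\Big(1+\log\frac{S}{\sup_{B(x,t)}|f|}\Big).
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Spectral Decay from Optimal Transport}

Let $\mathcal P_k$ be the set of probability measures on $X$ whose atoms have mass at most $1/k$. In the original units, define
\[
\omega_k=\min_{\nu\in\mathcal P_k}W_1(\nu,\Phi_*\nu).
\]
This measures how close to invariant a measure spread over at least $k$ sites can be.

\begin{theorem}[Spectral Decay]\label{thm:decay}
For all $d\ge1$, all data and all $1\le k\le N$,
\[
|\lambda_k|\le C\exp(-\eta\,\omega_k/h).
\]
The same holds for the eigenvalues of any matrix satisfying
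\begin{equation}\label{eq:local}
|A_{ij}|\le C\exp(-2\eta|\Phi(x_i)-x_j|/h).
\end{equation}
\end{theorem}

\begin{proof}
Our matrix satisfies \eqref{eq:local} by Lemma~\ref{lem:kernel}(a). Let $\Lip V\le1$ and put $g=V-V\circ\Phi$. The matrix
\[
M_{ij}=A_{ij}\,e^{\eta(V(x_j)-V(x_i))/h}
\]
is similar to $A$. Since $V(x_j)-V(x_i)\le|x_j-\Phi(x_i)|-g(x_i)$, its $i$th row has $\ell^1$ norm at most $\beta_i=Ce^{-\eta g(x_i)/h}$. Relabel the sites so that $\beta_1\ge\beta_2\ge\cdots$.

We use the volume argument of Carl and Triebel \cite{CT}. Let $E\subset\CC^N$ be a $k$-dimensional $M$-invariant subspace with eigenvalues $\lambda_1,\dots,\lambda_k$, and let $\mathcal B$ be its unit ball in the maximum norm. The set $M\mathcal B$ lies in the product of discs of radii $\beta_i$. That product is covered by at most $\prod_{i\le k}(3\beta_i/\beta_k)^2$ polydiscs of radius $\beta_k$. Each of these meets $E$ inside a translate of $2\beta_k\mathcal B$. Comparing volumes in $E$ gives
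\[
|\lambda_1\cdots\lambda_k|\le6^k\beta_1\cdots\beta_k .
\]
Hence
\[
|\lambda_k|\le C\exp\Big(-\frac\eta h\min_{\nu\in\mathcal P_k}\int(V-V\circ\Phi)\,d\nu\Big).
\]
The integral is bilinear in $(V,\nu)$. After normalizing $V(0)=0$, both variables range over compact convex sets. By the minimax theorem, the maximum over $V$ of the minimum is $\omega_k$.
\end{proof}

\subsection{Eigenvalues Forced by Invariant Measures}

Our lower bound for $\det(G-wG')$ is obtained one row at a time. To count eigenvalues above a fixed threshold, we can afford to lose only a constant factor per row. The difficulty is that a combination of kernels can be extremely small on most of the noise ball. The next lemma shows that it must then be very large elsewhere in the ball, and that with enough snapshots the gain outweighs the loss.

\begin{lemma}[Logarithmic Anti-Concentration]\label{lem:log}
Let $d\ge2$, work in mesh units, and let $|y-x_j|\le R-1$. Let $Y_1,\dots,Y_m$ be independent copies of $Y=y+\xi$, where $\xi$ has a density as in \textup{(N1)}. There are constants $m_0$ and $C$ such that, for all $m\ge m_0$ and $f\in\mathcal F$,
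\[
\EE\log\Big|\sum_{l=1}^mf(Y_l)\Big|\ge\log\diam f(\mathcal A_j)-C .
\]
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $m$. Put $U=B(y,R)\setminus X$ and $\delta(x)=\dist(x,\partial U)$, so that $\delta\ge1/(4\gamma)$ on $\mathcal A_j$. Fix $x_*\in\mathcal A_j$. After scaling and subtracting a constant, we may assume that $\diam f(\mathcal A_j)=1$ and $f(x_*)=0$. With $Z=\sum_lf(Y_l)$, we must show that
\[
\EE\log|b+Z|\ge-C\qquad\text{for every }b\in\CC .
\]
For $\phi\in\mathcal F$ define $M(\phi)=1+\EE\log^+|\phi(Y)|$, and write $M=M(f)$.

\smallskip\noindent\textbf{Step 1: the positive part.}
We claim that
\begin{equation}\label{eq:growth}
\log^+|\phi|\le CM(\phi)\,\delta^{-d}\quad\text{on }U,\qquad\phi\in\mathcal F .
\end{equation}
Let $x$ maximize $\delta^d\log^+|\phi|$. We may assume $T=\log|\phi(x)|>0$. Put $t=\eps\delta(x)/\Gamma$. By maximality, $\log|\phi|\le(1-\eps)^{-d}T$ on $B(x,\Gamma t)$. By Markov's inequality, $\log|\phi|\le CM(\phi)t^{-d}$ on half of $B(x,t)$. So \eqref{eq:remez} gives
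\[
T-CM(\phi)t^{-d}\le C+C\big((1-\eps)^{-d}-1\big)T .
\]
A small fixed $\eps$ proves \eqref{eq:growth}.

Applying \eqref{eq:growth} to $f+b$ at $x_*$ gives $\log^+|b|\le CM(f+b)$. Therefore
\[
M\le M(f+b)+\log^+|b|+\log2\le CM(f+b).
\]
Conditioning on all samples but one, we find $c_1>0$ with
\begin{equation}\label{eq:plus}
\EE\log^+|b+Z|\ge c_1M-1 .
\end{equation}
We also record that $f_b=(f+b)/(1+|b|)$ satisfies, uniformly in $b$,
\begin{equation}\label{eq:fb}
\log|f_b|\le CM\delta^{-d},\qquad \sup_{\mathcal A_j}|f_b|\ge\frac{\max(1/2,|b|)}{1+|b|}\ge\frac13 .
\end{equation}

\smallskip\noindent\textbf{Step 2: a second moment for the negative part.}
Write $B_x=B(x,\delta(x)/(2\Gamma))$. Partition $U$ into Whitney cubes $W\subset B_{x_W}$, with centers $x_W$ and sides comparable to $\delta_W=\delta(x_W)$.

Any point of $\mathcal A_j$ can be linked to $x_W$ by a chain of $C+C\log^+(1/\delta_W)$ balls $B_x$ with $\delta(x)\ge c\delta_W$, consecutive balls overlapping in a fixed fraction of their volume. Indeed, $B(y,R)$ contains boundedly many sites. Since $d\ge2$, there are more disjoint truncated cones in this ball with vertex $x_W$, of fixed small aperture and height, than there are sites. Follow the axis of one that avoids $X$ until $\delta\ge c$. Then continue along a segment, making detours on small spheres around the sites.

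Start the chain where $|f_b|$ is largest on $\mathcal A_j$. Apply \eqref{eq:remez} along it with $\log S=CM\delta_W^{-d}$, as permitted by \eqref{eq:fb}. Each link multiplies $1+\log(S/\sup_{B_x}|f_b|)$ by at most a constant. So there is a constant $\beta$ such that every $E\subset W$ of relative measure $p$ satisfies
\[
\sup_E\log|f+b|\ge\sup_E\log|f_b|\ge-CM\delta_W^{-\beta}\log(2/p).
\]
Taking $E$ to be a sublevel set gives an exponential tail bound, and hence
\[
\EE\big[(\log^-|b+f(Y)|)^2\,\big|\,Y\in W\big]\le CM^2\delta_W^{-2\beta}.
\]

Fix an integer $m_1>2\beta$ and let $m\ge m_1$. Condition on the cubes containing $Y_1,\dots,Y_{m_1}$. Select the sample whose cube has the largest $\delta_W$, and condition also on all other samples. Since $\PP(\delta(Y)<t)\le Ct$, this largest $\delta_W$ is below $t$ with probability at most $(Ct)^{m_1}$. Thus
\begin{equation}\label{eq:second}
\EE(\log^-|b+Z|)^2\le CM^2 .
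\end{equation}

\smallskip\noindent\textbf{Step 3: a small-ball bound.}
Put $\alpha=\exp(-c_1M/2-C_1)$. We claim that there are constants $C_1,\eps>0$ with
\begin{equation}\label{eq:ball}
\PP(|b+f(Y)|\le\alpha)\le1-\eps\qquad\text{for all }b .
\end{equation}
If this fails, then $u=\log^+(|f_b|/\alpha)$ vanishes on half of every ball of radius $t=C\eps^{1/d}$ in $U$. Use \eqref{eq:remez} with $S=\alpha\exp(\sup_{B(x,\Gamma t)}u)$. For a constant $\vartheta<1$, it gives
\[
u(x)\le1+\vartheta\sup_{B(x,\Gamma t)}u\qquad\text{whenever }B(x,\Gamma t)\subset U .
\]
Starting in $\mathcal A_j$, iterate $n=\lfloor1/(8\gamma\Gamma t)\rfloor$ times. We stay in $\{\delta\ge1/(8\gamma)\}$, so \eqref{eq:fb} yields
\[
\log\frac1{3\alpha}\le\frac1{1-\vartheta}+\vartheta^n\Big(CM+\log\frac1\alpha\Big).
\]
This is false for every $M\ge1$ once $C_1$ is large and $\eps$ is small, which proves \eqref{eq:ball}.

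By \eqref{eq:ball}, either the real or the imaginary part of $f(Y)$ gives probability at most $1-\eps/2$ to every interval of length $\alpha$. The Kolmogorov--Rogozin inequality \cite{Rog} says that a sum of $m$ independent copies then gives each such interval probability at most $C(m\eps)^{-1/2}$. Hence $\PP(|b+Z|\le\alpha)\le C(m\eps)^{-1/2}$.

\smallskip\noindent\textbf{Step 4: conclusion.}
By \eqref{eq:second} and the Cauchy--Schwarz inequality,
\[
\EE\log^-|b+Z|\le\tfrac12c_1M+C_1+CM(m\eps)^{-1/4}\le c_1M+C_1
\]
for $m\ge m_0$. Subtracting this from \eqref{eq:plus} cancels $M$.
\end{proof}

\begin{theorem}[Spectral Lower Bound]\label{thm:lower}
Let $d\ge2$. Let $\mu$ be a finite invariant measure, possibly depending on $N$, with $\mu(Q_i)\le1$ for all $i$. Write $|\mu|$ for its mass.
\begin{enumerate}
\item[(i)] Under \textup{(N1)}, for all $0<r\le1/2$,
\[
\EE\,n_N(r)\ge\Big(1-\frac{C}{\log(1/r)}\Big)|\mu| .
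\]
\item[(ii)] Under \textup{(N2)}, there is a constant $b_0$ such that, for $r_N=\exp(-(\log N)^{b_0})$,
\[
n_N(r_N)\ge\Big(1-\frac1{\log N}\Big)|\mu|
\]
with probability at least $1-CN^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $|\mu|>0$. We first approximate $\Phi$ by a partial permutation, following an idea of Lax \cite{Lax}. Put $P_{ij}=\mu(Q_i\cap\Phi^{-1}Q_j)$. By invariance, $P+\operatorname{diag}(1-\mu(Q_i))$ is doubly stochastic. By Birkhoff's theorem, it is the mean of the matrix of a random permutation $\pi$.

The set $I=\{i:P_{i\pi(i)}>0\}$ has expected size at least $\sum P_{ij}=|\mu|$, and $\pi$ fixes its complement $J$ pointwise. Choose an outcome with $k=|I|\ge|\mu|$. Then $\pi$ permutes $I$, and
\[
|\Phi(x_i)-x_{\pi(i)}|\le(1+\Lip\Phi)\gamma h\le(R-1)h,\qquad i\in I .
\]
From now on we use mesh units.

\smallskip\noindent\textbf{Repeated snapshots.}
Fix $w\ne0$ and $i\in I$, and condition on the data at all other sites. Expanding along row $i$, with cofactors $c_j$, gives
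\[
\det(G-wG')=\frac1m\sum_lf(y_{il}),\qquad f=\sum_jc_jG_{ij}-w\sum_jc_j\kappa_h(\cdot-x_j)\in\mathcal F .
\]
By Lemma~\ref{lem:kernel}(c), $|wc_{\pi(i)}|=|\int\zeta_{\pi(i)}f|\le C\diam f(\mathcal A_{\pi(i)})$. By Lemma~\ref{lem:log}, the conditional expectation of $\log|\det(G-wG')|$ is therefore at least $\log|w|+\log|c_{\pi(i)}|-C$.

Now $c_{\pi(i)}$ is the same determinant with row $i$ replaced by the $\pi(i)$th unit vector. So the argument can be repeated for each remaining row in $I$. As $\pi$ permutes $I$, we arrive at
\[
\EE\log|\det(G-wG')|\ge k(\log|w|-C)+\EE\log|\det(G-wG')_{JJ}| .
\]
Average over the circle $|w|=1/r$. All the logarithms are bounded above, so Fubini's theorem applies. By subharmonicity, the last term averages to at least $\log\det G_{JJ}$. Jensen's formula on the left and Lemma~\ref{lem:kernel}(b) give
\[
\EE\sum_j\log^+\frac{|\lambda_j|}r\ge k\Big(\log\frac1r-C\Big).
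\]
The sum is at most $n_N(r)\log(C/r)$, which proves (i).

\smallskip\noindent\textbf{Single snapshots.}
Condition on the snapshots indexed by $J$. Let $e_k(A)$ be the sum of the principal $k\times k$ minors of $A$. As a function of $y=(y_i)_{i\in I}$, define
\[
F(y)=(C_2N)^{-k}e_k(A).
\]
Here $C_2\ge1$ bounds the $\ell^1$ norms of the rows of $A$ and of their holomorphic extensions, as given by (E) and Lemma~\ref{lem:kernel}(a),(d). Then $|F|\le1$ on all complex domains used below. For real data, $|F|\le|\lambda_1\cdots\lambda_k|$.

\emph{A point where $F$ is not small.} Integrate the identity
\[
\det(G-wG')=\det G\sum_n(-w)^ne_n(A)
\]
against $\prod_{i\in I}\zeta_{\pi(i)}(y_i)$. By Lemma~\ref{lem:kernel}(c), the left side becomes $\pm w^k\det(G-wG')_{JJ}$. Comparing coefficients of $w^k$ shows that $e_k(A)$ integrates to $\pm\det G_{JJ}/\det G$. By Lemma~\ref{lem:kernel}(b), some $y^*\in\prod_i\mathcal A_{\pi(i)}$ has
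\[
-\log|F(y^*)|\le Ck\log N .
\]

\emph{Locating the data.} Divide the noise cube into congruent cubes with side between $N^{-a-4}$ and $N^{-a-3}$. Condition on the small cube $\mathsf C_i$ containing each $y_i$, and let $q_i$ be its center. Except with probability $CN^{1-2d}\le CN^{-3}$, every $q_i$ is at distance at least $N^{-a-2}$ from $X$. Assume this, and put $T=(a+2)\log N$.

If $|q_i-z_i|<c_0$ for a site $z_i$, set $\alpha_i=T^{-1}\log(c_0/|q_i-z_i|)\in[0,1]$. Otherwise set $\alpha_i=0$ and $z_i=q_i$. Define
\[
(\Theta_up)_i=z_i+e^{-\alpha_iu}(p_i-z_i),\qquad \bar p=\Theta_T^{-1}q .
\]
Each $\bar p_i$ is at distance at least $c_0$ from $X$.

\emph{Moving to the data.} Since $d\ge2$, each $y_i^*$ is joined to $\bar p_i$ by a path of bounded length staying at distance at least $c_0$ from $X$. Move all coordinates at once, using the norm $\max_i|y_i|$. This gives a chain of boundedly many balls of fixed radius, each containing the concentric half of the next. Put $t=N^{-a-5}$. Applying Lemma~\ref{lem:cartan}(ii) along the chain, and once more at its end, gives a point $p$ with
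\[
\max_i|p_i-\bar p_i|\le t,\qquad -\log|F(p)|\le Ck(\log N)^2 .
\]

By Lemma~\ref{lem:kernel}(d) and the inclusions $\alpha_i\Sigma\subset\Sigma$, the function $u\mapsto F(\Theta_up)$ is holomorphic and bounded by one on $\Sigma$. A chain of $O(\log T)$ overlapping intervals, the one centered at $u$ having radius $(1+u)/200$, leads from $0$ to $T$. By Lemma~\ref{lem:cartan}(ii), the interval $[T,T+t]$ has deficiency at most $k(\log N)^C$. For $u$ in this interval, $\Theta_up$ lies in $\prod_i\mathsf C_i$. Hence
\[
\df\Big(\prod_i\mathsf C_i\Big)\le k(\log N)^C .
\]

\emph{The probability estimate.} The sides of the $\mathsf C_i$ are much smaller than their distances to $X$. So Lemma~\ref{lem:cartan}(i) applies to $\prod_i\mathsf C_i$, in the maximum norm and with relative measure $N^{-2}$. With conditional probability at least $1-N^{-2}$,
\[
|\lambda_1\cdots\lambda_k|\ge|F(y)|\ge\exp(-k(\log N)^{C_3}).
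\]
Take $b_0=C_3+2$. Since $|\lambda_1|\le C$, at most $k/\log N$ of these $k$ eigenvalues can have modulus at most $r_N$.
\end{proof}

\subsection{The Weyl Law}

\begin{theorem}[Weyl Law for Kernel Koopman Operators]\label{thm:weyl}
Let $\Phi:\TT^d\to\TT^d$ be Lipschitz, let the sites represent $\rho$, and define $\theta^*$ by \eqref{eq:theta}.
\begin{enumerate}
\item[(i)] If $\theta^*<\theta\le1$, there is $c_\theta>0$ such that, for large $N$ and all data,
\[
|\lambda_{\lceil\theta N\rceil}|\le\exp(-c_\theta N^{1/d}).
\]
\item[(ii)] If $d\ge2$ and \textup{(N1)} holds, then for all $0<r\le1/2$,
\[
\limsup_{N\to\infty}\ \EE\Big|\frac{n_N(r)}N-\theta^*\Big|\le\frac{C}{\log(1/r)} .
\]
\item[(iii)] If $d\ge2$ and \textup{(N2)} holds, then $n_N(r_N)/N\to\theta^*$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
The maximum in \eqref{eq:theta} is attained, by weak compactness. Suppose $\omega_{\lceil\theta N\rceil}\to0$ along a sequence of site sets with $N\to\infty$. A subsequence of minimizers $\nu_N$ converges weakly to an invariant probability measure $\nu$. Since $\theta\nu_N\le N^{-1}\sum_i\delta_{x_i}$ and the right side tends to $\rho$, we get $\theta\nu\le\rho$. Thus $\theta\le\theta^*$. So for $\theta>\theta^*$, the numbers $\omega_{\lceil\theta N\rceil}$ are eventually bounded below, and Theorem~\ref{thm:decay} gives (i).

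By (i), both $n_N(r)$ and $n_N(r_N)$ are at most $(\theta^*+o(1))N$, uniformly in the data. If $\mu^*$ attains the maximum in \eqref{eq:theta}, then $N\mu^*(Q_i)\le1$. Theorem~\ref{thm:lower}, applied to $N\mu^*$, gives (ii). With the Borel--Cantelli lemma, it also gives (iii).
\end{proof}

\subsection*{Novelty and Interpretation}

Think of each cell as able to hold one unit of mass. Theorem~\ref{thm:weyl} says that, to leading order, the number of surviving modes is the largest mass that the dynamics can circulate without overfilling a cell. The kernel order does not enter the answer.

Exponential conjugation underlies Sj\"ostrand's fractal upper bounds for resonances \cite{Sj}. Bounds on eigenvalue products through optimal assignments appear in \cite{AGM}. Lower bounds on randomly perturbed determinants are central to Hager and Sj\"ostrand \cite{HS}. Here the weight is chosen by transport duality, which removes any hyperbolicity assumption and gives the exact constant. The randomness enters only through the positions of the snapshots, and Lemma~\ref{lem:log} is what makes this sufficient at a threshold independent of $N$.

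\section{Refined Weyl Laws for Hyperbolic Dynamics}\label{sec:hyp}

When $\theta^*=0$, Theorem~\ref{thm:weyl} only says that the count is $o(N)$. We now look for its order.

In this section $\Phi$ is a $C^1$ diffeomorphism whose chain recurrent set $\Lambda$ is hyperbolic. Equivalently, $\Phi$ satisfies Axiom A and has no cycles. Then $\Lambda$ has local product structure and is a finite disjoint union of transitive basic sets \cite{Shub}. Write $d_\Lambda=\dist(\cdot,\Lambda)$.

\subsection{Decay Rates from the Dimension of the Recurrent Set}

\begin{lemma}[Almost Invariant Measures]\label{lem:lyap}
Every probability measure $\nu$ satisfies $\int d_\Lambda\,d\nu\le CW_1(\nu,\Phi_*\nu)$.
\end{lemma}

\begin{proof}
It suffices to find a Lipschitz $V$ with $V-V\circ\Phi\ge d_\Lambda$.

\smallskip\noindent\textbf{Near $\Lambda$.}
We claim that, for some $n$ and $\eps_0>0$,
\begin{equation}\label{eq:convex}
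d_\Lambda(\Phi^nx)+d_\Lambda(\Phi^{-n}x)\ge3d_\Lambda(x)\qquad\text{if }d_\Lambda(x)\le\eps_0 .
\end{equation}
Suppose the inequality fails at $x$, and put $t=d_\Lambda(x)$. Choose $p_\pm\in\Lambda$ with $|\Phi^{\pm n}x-\Phi^{\pm n}p_\pm|\le3t$. For fixed $n$ we have $|x-p_\pm|=O(t)$. Linearize $\Phi^{\pm n}$ at $p_\pm$. The unstable component of $x-p_+$ and the stable component of $x-p_-$ are at most $C\vartheta^nt+o(t)$, where $C$ and $\vartheta<1$ do not depend on $n$.

Local product structure gives a point $q\in\Lambda\cap W^{\rm s}_{\rm loc}(p_+)\cap W^{\rm u}_{\rm loc}(p_-)$ with $|q-p_\pm|=O(t)$. By tangency, the unstable component of $q-p_+$ and the stable component of $q-p_-$ are $o(t)$. Since the splitting is continuous, $|x-q|\le2C\vartheta^nt+o(t)$. This is less than $t$ if $n$ is large and then $t$ is small, a contradiction.

Put $V_1=\sum_{j=1}^nd_\Lambda\circ\Phi^{-j}-\sum_{j=0}^{n-1}d_\Lambda\circ\Phi^j$. By \eqref{eq:convex}, $V_1-V_1\circ\Phi\ge d_\Lambda$ on $\{d_\Lambda\le\eps_0\}$.

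\smallskip\noindent\textbf{Away from $\Lambda$.}
We use Conley's trapping regions \cite{Con}. For $x\notin\Lambda$, choose $\eps>0$ so that the set $O$ of endpoints of $\eps$-chains of positive length from $x$ does not contain $x$. Then $O$ is the open $\eps$-neighborhood of $S=\Phi(O\cup\{x\})$. Let $V_x=\min(\dist(\cdot,S),\eps)$.

We have $V_x\circ\Phi=0$ on $O\cup\{x\}$ and $V_x=\eps$ off $O$. So $V_x-V_x\circ\Phi$ is nonnegative everywhere and positive at $x$. By compactness, a finite sum $V_0$ of such functions has $V_0-V_0\circ\Phi>0$ on $\{d_\Lambda\ge\eps_0\}$. Take $V=V_1+CV_0$ with $C$ large.
\end{proof}

\begin{theorem}[Hyperbolic Spectral Decay]\label{thm:hyp}
Let $0\le D<d$. Suppose that, for every $t\le1$, the set $\Lambda$ can be covered by $Ct^{-D}$ balls of radius $t$. Then, for all data and all $k$,
\[
|\lambda_k|\le C\exp\Big(-c\,\big(k/N^{D/d}\big)^{1/(d-D)}\Big).
\]
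In particular, Morse--Smale diffeomorphisms satisfy $|\lambda_k|\le Ce^{-ck^{1/d}}$ uniformly in $N$.
\end{theorem}

\begin{proof}
Let $\nu\in\mathcal P_k$ attain $\omega_k$, and put $t=\max(h,\int d_\Lambda\,d\nu)$. By Markov's inequality, at least $k/2$ sites lie within $2t$ of $\Lambda$. By separation of the sites, $k\le Ct^{-D}(t/h)^d$. Lemma~\ref{lem:lyap} then gives
\[
1+C\omega_k/h\ge t/h\ge c(kh^D)^{1/(d-D)}.
\]
Apply Theorem~\ref{thm:decay}. For a Morse--Smale map, $\Lambda$ is finite and $D=0$.
\end{proof}

\subsection{When the Fractal Weyl Law Holds}

Let $d=2$ and let $\Phi$ be $C^2$. We recall the dimension theory of an infinite basic set. Put
\[
\varphi_{\rm u}=\log\|D\Phi|_{E^{\rm u}}\|,\qquad \varphi_{\rm s}=-\log\|D\Phi|_{E^{\rm s}}\| .
\]
There are unique $t_{\rm u},t_{\rm s}>0$ for which $-t_{\rm u}\varphi_{\rm u}$ and $-t_{\rm s}\varphi_{\rm s}$ have zero pressure. Let $\mu_{\rm u},\mu_{\rm s}$ be their unique equilibrium states, which are Gibbs measures \cite{Bow}. We use the following published facts.
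\begin{itemize}
\item[(H1)] The basic set has Hausdorff dimension $t_{\rm u}+t_{\rm s}$ \cite{MM}. An ergodic measure $\mu$ of entropy $H$ on it has dimension $H/\!\int\varphi_{\rm u}\,d\mu+H/\!\int\varphi_{\rm s}\,d\mu$ \cite{Y1}. By the variational principle, this equals $t_{\rm u}+t_{\rm s}$ exactly when $\mu=\mu_{\rm u}=\mu_{\rm s}$.
\item[(H2)] Fix a Markov partition. The shortest forward words with $\mu_{\rm u}$-measure at most $h^{t_{\rm u}}$ have measure comparable to $h^{t_{\rm u}}$ and length at least $c\log(1/h)$. The same holds for backward words, with $\mu_{\rm s}$ and $h^{t_{\rm s}}$. One word of each kind determines a \emph{rectangle} of diameter at most $Ch$. The rectangles cover the basic set, and a ball of radius $h$ meets boundedly many of them. This is the Moran cover \cite{Pes}.
\item[(H3)] For either Gibbs measure and any Lipschitz function, the probability that a forward or backward Birkhoff average of length $n$ differs from its mean by more than $1/2$ is at most $Ce^{-cn}$ \cite{Y2}.
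\end{itemize}

\begin{theorem}[Fractal Weyl Dichotomy]\label{thm:fractal}
Let $\Phi$ be a $C^2$ diffeomorphism of $\TT^2$ with hyperbolic chain recurrent set of Hausdorff dimension $D>0$.
\begin{enumerate}
\item[(i)] Suppose some ergodic invariant probability measure has dimension $D$. Under \textup{(N1)}, for all sufficiently small $r>0$,
\[
cN^{D/2}\le\EE\,n_N(r)\le C(\log(1/r))^{2-D}N^{D/2}.
\]
Under \textup{(N2)}, $n_N(r_N)=N^{D/2+o(1)}$ almost surely.
\item[(ii)] Otherwise there is $\eps>0$ such that, for large $N$ and all data,
\[
n_N\big(e^{-N^\eps}\big)\le N^{D/2-\eps}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By (H1) and (H2), $\Lambda$ is covered by $Ct^{-D}$ balls of radius $t$. The upper bounds follow from Theorem~\ref{thm:hyp} if $D<2$, and are trivial if $D=2$.

By (H1), some basic set of dimension $D$ has $\mu_{\rm u}=\mu_{\rm s}=:\mu$. By the Gibbs property, each rectangle has $\mu$-measure at most $Ch^{t_{\rm u}}h^{t_{\rm s}}=Ch^D$. Hence $\mu(Q_i)\le Ch^D$. Apply Theorem~\ref{thm:lower} to $ch^{-D}\mu$.

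\smallskip
(ii) Now $\mu_{\rm u}\ne\mu_{\rm s}$ on every basic set of dimension $D$. The idea is that most rectangles then have different past and future statistics, whereas an invariant measure cannot distinguish the two on average.

Since the basic sets are disjoint and compact, there is a Lipschitz $g$ with $\int g\,d\mu_{\rm u}-\int g\,d\mu_{\rm s}=3$ for each basic set of dimension $D$. Let $n=\lfloor\tau\log(1/h)\rfloor$. Choose $\tau>0$ so small that $n$ is less than all word lengths in (H2) and $(\Lip\Phi^{\pm1})^n\le h^{-1/4}$. Define
\[
g_n=\frac1n\sum_{j=0}^{n-1}\big(g\circ\Phi^j-g\circ\Phi^{-j}\big).
\]
Then $|g_n|\le C$ and $\Lip g_n\le Ch^{-1/4}$. By telescoping, $g_n=V_n-V_n\circ\Phi$ with $\Lip V_n\le Cnh^{-1/4}\le h^{-1/2}$.

Consider a point of a basic set of dimension $D$ at which $g_n\le1$. Either its forward average differs from $\int g\,d\mu_{\rm u}$ by at least $1$, or its backward average differs from $\int g\,d\mu_{\rm s}$ by at least $1$. The forward average varies by $O(1/n)$ over the cylinder of a forward word. So by (H2) and (H3), the first alternative occurs in at most $Ce^{-cn}h^{-t_{\rm u}}$ forward words. Likewise, the second occurs in at most $Ce^{-cn}h^{-t_{\rm s}}$ backward words. Including all basic sets of smaller dimension, we find $0<\eps_1<\min(D,1/2)$ such that
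\begin{equation}\label{eq:bad}
\Lambda\cap\{g_n\le1\}\ \text{ is covered by }Ch^{-D+\eps_1}\text{ balls of radius }Ch .
\end{equation}

Put $\eps=\eps_1/10$ and suppose $|\lambda_k|>e^{-N^\eps}$. Since $N=h^{-2}$, Theorem~\ref{thm:decay} gives $\nu\in\mathcal P_k$ with $W_1(\nu,\Phi_*\nu)\le Ch^{1-2\eps}$. The bound on $\Lip V_n$ and Lemma~\ref{lem:lyap} imply
\[
\int g_n\,d\nu=o(1),\qquad \nu\{d_\Lambda>h^{1-3\eps}\}=o(1).
\]
As $g_n\ge-C$, the first relation forces $\nu\{g_n\le1/2\}\ge c$. Therefore at least $ck$ sites have $g_n\le1/2$ and lie within $h^{1-3\eps}$ of a point of $\Lambda$. At that point $g_n\le1$, by the bound on $\Lip g_n$. Now \eqref{eq:bad} and separation of the sites give
\[
k\le Ch^{-D+\eps_1}h^{-6\eps}=Ch^{-D+4\eps}\le N^{D/2-\eps}.\qedhere
\]
\end{proof}

The equality $\mu_{\rm u}=\mu_{\rm s}$ forces $t_{\rm u}\varphi_{\rm u}-t_{\rm s}\varphi_{\rm s}$ to sum to zero over every periodic orbit of the basic set \cite{Bow}. Two periodic orbits with different ratios of Lyapunov exponents rule this out. The absence of a measure of full dimension is thus the typical case, as McCluskey and Manning observed \cite{MM}.

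\section{Applications}\label{sec:app}

In these examples the sites represent Lebesgue measure.
\begin{itemize}
\item \textbf{Multistable flows.} The test system $\dot x=\sin(2\pi x)$ of \cite{W} has a Morse--Smale time-$\Delta t$ map on the circle. Theorem~\ref{thm:hyp} gives $|\lambda_k|\le Ce^{-ck}$ uniformly in $N$. For Mat\'ern kernels this proves rapid spectral decay of the kind reported there, even though the Koopman operator is not compact.

\item \textbf{Conservative and expanding maps.} A volume-preserving map has $\theta^*=1$. A smooth expanding map with invariant probability density $\varrho$ has $\theta^*=1/\max\varrho$, because its absolutely continuous invariant measure is unique up to scale. A map with no bounded invariant density has $\theta^*=0$.

\item \textbf{Dissipative chaos.} A $C^2$ Anosov diffeomorphism of $\TT^2$ has $\Lambda=\TT^2$ and $t_{\rm u}=t_{\rm s}=1$. Suppose the Jacobian along one periodic orbit has modulus different from one. Then at most $N^{1-\eps}$ eigenvalues exceed $e^{-N^\eps}$ in modulus, although every cell is recurrent.

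\item \textbf{Ulam's method.} The Ulam matrix on the cells $Q_i$, computed exactly or from test points, satisfies \eqref{eq:local}. All our upper bounds therefore apply to it. By Theorem~\ref{thm:fractal}(ii), the exponent $D/2$ of \cite{ES} is wrong for every map in that theorem that has no ergodic measure of full dimension. We make no claim about the particular maps simulated in \cite{ES}.

\item \textbf{Exact data.} Take $\Phi(x)=2x$, exact snapshots, and the grid $2^{-n}\mathbb Z^d/\mathbb Z^d$. Then $A$ is the zero--one matrix of the induced grid map, and $A^n$ has rank one. There is a single nonzero eigenvalue, although $\theta^*=1$. So the lower bounds cannot hold for all data.
\end{itemize}

\section{Conclusion}\label{sec:con}

The number of non-negligible modes of a kernel Koopman model is governed by the invariant measures of the dynamics:
\begin{enumerate}
\item For Lipschitz maps and noisy data in dimension at least two, their proportion is the largest invariant mass below the sampling measure.
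\item For hyperbolic maps, the eigenvalues decay at a rate controlled by the dimension of the recurrent set.
\item For hyperbolic diffeomorphisms of $\TT^2$, the fractal Weyl exponent is attained exactly when an ergodic measure has full dimension.
\end{enumerate}

\subsection{Future Directions}

\begin{itemize}
\item \textbf{Single snapshots.} We obtain a fixed threshold $r$ only with $m_0$ snapshots per site. It is open whether one snapshot with noise at the mesh scale suffices. Our lower bounds also leave out $d=1$.
\item \textbf{The exponent in the gap.} Theorem~\ref{thm:fractal}(ii) does not identify the exponent that replaces $D/2$.
\item \textbf{Other kernels.} The proofs use a local elliptic equation. Fractional Mat\'ern, Gaussian and nonseparable operator-valued kernels are not covered.
\item \textbf{Truncation error.} These matrices need not be normal. Turning eigenvalue counts into forecast error bounds requires control of their spectral projections.
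\end{itemize}

\end{document}
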